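\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{hyp}
\newenvironment{hyp}{\refstepcounter{hyp}\begin{itemize}\item[{\bf H\arabic{hyp}}]}{\end{itemize}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\bS}{\bar{\mathrm{S}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Block Online EM at singular maxima: the likelihood rate without nondegeneracy and the exact condition on the block sizes}
\author{Claude}
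\date{Autonomous unpublished manuscript}
\maketitle

The Block Online EM (BOEM) algorithm of Le Corff and Fort \cite{LF} fits a hidden Markov model (HMM) by making one EM step on each of a sequence of data blocks, of lengths $\tau_1,\tau_2,\dots$ Their supplement \cite{LFs} completes the proofs of two results, both for $\tau_n=\lfloor cn^a\rfloor$ with $a>1$. By \cite[Theorem 4.4]{LF}, the iterates $\theta_n$ approach a set of stationary points of the limiting log-likelihood $\ell$; they are not shown to converge. By \cite[Theorem 5.1, Proposition 6.2]{LF}, if they converge to a nondegenerate maximizer, the error has order $\tau_n^{-1/2}$, so the gap in $\ell$ has order $1/\tau_n$. Nondegeneracy fails in an HMM with superfluous states, whose maximizers form a continuum with singular points.

For analytic models, this paper removes both the nondegeneracy and the prescribed form of the blocks.
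\begin{itemize}
\item For \emph{every} block sequence, the expected gap accumulated in $n$ steps near the set of maximizers is $O(1+\sum_{k\le n}1/\tau_k)$, whatever the singularities (Theorem~\ref{th:rate}). This is the order of the nondegenerate case, with no logarithmic loss.
\item If $\sum_n1/\tau_n<\infty$, almost every path that has a local maximizer as a cluster point converges to it (Theorem~\ref{th:conv}). The blocks need not be monotone, the moment condition is that of \cite{LFs}, and the limit may lie on the boundary. The statement fails for every block sequence with $\sum_n1/\tau_n=\infty$ (Proposition~\ref{prop:sharp}).
\end{itemize}
Analyticity is an additional assumption. At stationary points that are not local maximizers, convergence to a point is proved only under a further condition.

The closest earlier results on convergence to non-isolated stationary points rest on the \L ojasiewicz inequality: see Tadi\'c \cite{T10,T15} for recursive maximum likelihood and stochastic gradients, and Dereich and Kassing \cite{DK}. Steps $n^{-\gamma}$ produce the same noise per unit of time as blocks $n^a$ with $a=\gamma/(1-\gamma)$. The conditions $\gamma>3/4$ of \cite{T15} and $\gamma>2/3$ of \cite{DK} thus correspond to $a>3$ and $a>2$, and \cite{DK2} gives a divergent gradient-like diffusion at $a=2$. Our tool is different. Theorem~\ref{th:euler} constructs, for any analytic function, a substitute for the squared distance to an optimum used in convex optimization. The arguments of Opial \cite{O} and of Robbins and Siegmund \cite{RS} then become available.

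Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states and proves the two theorems. The geometric and probabilistic results they rely on are in Sections~\ref{sec:geo} and~\ref{sec:hmm}. Section~\ref{sec:ex} contains examples.

\section{Assumptions and Model}\label{sec:model}
The model has transition densities $m_\theta(x,x')$ with respect to a finite measure $\lambda$, and emission densities $g_\theta(x,y)$. The parameter lies in a compact set $\Theta\subset\R^{d_\theta}$. The observations $\{Y_t\}_{t\in\mathbb Z}$ need not follow the model. The first four assumptions come from \cite{LFs}.

\begin{hyp}
$\log m_\theta(x,x')+\log g_\theta(x',y)=Q_{S(x,x',y)}(\theta)$, where $S$ takes values in $\R^d$, $Q_s(\theta)=\phi(\theta)+\ps{s}{\psi(\theta)}$, and $\phi,\psi$ are continuous.
\end{hyp}
\begin{hyp}
$0<\sigma_-\le m_\theta(x,x')\le\sigma_+$ for constants $\sigma_-<\sigma_+$. Put $\rho=1-\sigma_-/\sigma_+$.
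\end{hyp}
\begin{hyp}
$\E[M_0^p]<\infty$ for some $p>2$, where $M_t=\sup_{x,x'}|S(x,x',Y_t)|$.
\end{hyp}
\begin{hyp}
The observations are stationary and geometrically $\beta$-mixing. Here $\beta(n)$ is the total variation distance between the law of $(\{Y_t\}_{t\le0},\{Y_t\}_{t\ge n})$ and the product of its two marginals. Also, $\E\sup_\theta|\log\int g_\theta(x,Y_0)\lambda(\mathrm dx)|<\infty$.
\end{hyp}

For $r<s\le t$, let $\Phi^{\chi,r}_{\theta,s,t}$ be the conditional mean of $S(X_{s-1},X_s,Y_s)$ given $Y_{r+1:t}$, under $\theta$ and with $X_r\sim\chi$. We use three facts from \cite[Lemma 3.1, Proposition 3.3, Theorem 3.8]{LFs}. Given the observations, the hidden chain has transition kernels with Dobrushin coefficient at most $\rho$. There is a stationary sequence $\mathsf S_s(\theta)$ of functions of the observations such that, for all $\theta$ and $\chi$,
\begin{equation}\label{eq:forget}
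|\Phi^{\chi,r}_{\theta,s,t}-\mathsf S_s(\theta)|\le C(\rho^{s-1-r}+\rho^{t-s})M_s .
\end{equation}
Finally, the normalized log-likelihood converges a.s.\ to a deterministic continuous function $\ell$.

Let $\bar\theta(s)$ be a measurable choice of a maximizer of $Q_s$ on $\Theta$, and set
\[
\bS(\theta)=\E[\mathsf S_0(\theta)],\qquad \cL=\{\theta\in\Theta:\bar\theta(\bS(\theta))=\theta\}.
\]
\begin{hyp}
\begin{enumerate}[(a)]
\item $\Theta$ is a convex polytope with nonempty interior, and $\phi,\psi,\ell$ extend to real analytic functions near $\Theta$.
\item For $s\in\bS(\Theta)$, the maximizer of $Q_s$ is unique. For $\theta\in\cL$, the matrix $\mathcal I(\theta)=-\nabla^2Q_s(\theta)|_{s=\bS(\theta)}$ is positive definite.
\end{enumerate}
\end{hyp}
When $S$ is bounded, analyticity of $\ell$ follows from that of $\phi$ and $\psi$ (Proposition~\ref{prop:analytic}). Part (b) concerns only the complete-data problem. Nothing is assumed about identifiability or the Hessian of $\ell$.

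Let $\tau_1,\tau_2,\dots$ be any positive integers and $T_n=\tau_1+\dots+\tau_n$. Starting from $\theta_0\in\Theta$, the algorithm is
\[
S_n=\frac1{\tau_{n+1}}\sum_{t=T_n+1}^{T_{n+1}}\Phi^{\chi_n,T_n}_{\theta_n,t,T_{n+1}},\qquad \theta_{n+1}=\bar\theta(\widetilde S_n),
\]
where $\widetilde S_n$ is $S_n$ or a Monte Carlo approximation of it. The simulation variables are independent of the observations. Let $\cF_n$ be generated by $\{Y_t\}_{t\le T_n}$ and the simulation variables of the first $n$ blocks. The initial law $\chi_n$ is $\cF_n$-measurable and $\widetilde S_n$ is $\cF_{n+1}$-measurable. Define
\[
\epsilon_n=\frac1{\tau_{n+1}}+\E|\widetilde S_n-S_n|^2+\E\big|\E[\widetilde S_n-S_n\,|\,\cF_n]\big| .
\]
For the exact algorithm, $\epsilon_n=1/\tau_{n+1}$. The block-size and Monte Carlo assumptions of \cite{LFs} give $\epsilon_n=O(n^{-(a+1)/2})$, which is summable.

\section{Main results and detailed proofs}\label{sec:main}
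\subsection{Statements}
Local maximizers and neighborhoods are understood relative to $\Theta$.

\begin{theorem}\label{th:rate}
Assume H1--5. Then $\ell(\cL)$ is finite. Let $w\in\ell(\cL)$, and let $\cU\subset\Theta$ be a compact set such that every point of $\cU\cap\cL$ is interior to $\cU$ and is a local maximizer of $\ell$ with value $w$. Then, for all $n$,
\[
\sum_{k=0}^{n-1}\E\big[|w-\ell(\theta_k)|\,\mathbf 1_{\cU}(\theta_k)\big]\le C\Big(1+\sum_{k=0}^{n-1}\epsilon_k\Big).
\]
The constant does not depend on the blocks, the initializations or the Monte Carlo scheme.
\end{theorem}

One may always take $w=\max\ell$ and $\cU=\{\ell\ge w'\}$, where $w'<w$ exceeds all other elements of $\ell(\cL)$. For exact E-steps and constant blocks $\tau$, the average gap in $\cU$ is $O(1/n+1/\tau)$. By comparison, the EM ascent inequality combined with a \L ojasiewicz inequality of exponent $\vartheta\in[1/2,1)$ gives only the power $1/(2\vartheta)$ of this bound.

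\begin{theorem}\label{th:conv}
Assume H1--5 and $\sum_n\epsilon_n<\infty$.
\begin{enumerate}[(i)]
\item Almost surely, $\ell(\theta_n)$ has a limit $\ell_\infty$ and $\dist(\theta_n,\cL)\to0$.
\item Almost surely, if some cluster point of $\{\theta_n\}$ is a local maximizer of $\ell$, then $\theta_n$ converges and $\sum_n|\ell_\infty-\ell(\theta_n)|<\infty$.
\item The same conclusions hold a.s.\ on the event $\{\sum_n(\ell(\theta_n)-\ell_\infty)_+<\infty\}$. This event has probability one if $\sum_nn\epsilon_n<\infty$.
\item Let $z\in\cL$ be a local maximizer and $r>0$. The probability that $\theta_n$ converges to a local maximizer within $r$ of $z$ tends to one as $|\theta_0-z|+\sum_n\epsilon_n\to0$.
\end{enumerate}
\end{theorem}

Both theorems rest on the following form of Euler's identity, proved in Section~\ref{sec:geo}. A function is $C^{1,1}$ if its gradient is Lipschitz.

\begin{theorem}\label{th:euler}
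Let $\Theta$ be a compact convex polytope with nonempty interior. Let $f$ be analytic near $\Theta$ and vanish at $z\in\Theta$. Let $A$ be a Lipschitz field of symmetric matrices on $\R^{d_\theta}$, with eigenvalues in a compact subset of $(0,\infty)$. There exist $\eta,C>0$ and a $C^{1,1}$ function $G$ such that:
\begin{enumerate}[(a)]
\item $A\nabla G$ is tangent to every facet of $\Theta$;
\item $\ps{A\nabla G}{\nabla f}=\kappa f$ on $\Theta\cap\{|f|\le\eta\}$, for a function $\kappa$ with $1\le\kappa\le C$;
\item $|\theta-z|^2\le G(\theta)\le C|\theta-z|^2$ near $z$.
\end{enumerate}
\end{theorem}

\subsection{One step of the algorithm}
For $\theta\in\Theta$ and $e\in\R^d$, write
\[
s=\bS(\theta)+e,\quad\theta'=\bar\theta(s),\quad\Delta=\theta'-\theta,\quad\dd=Q_s(\theta')-Q_s(\theta)+|e|^2 .
\]
Step $n$ of BOEM corresponds to $\theta=\theta_n$ and $e=e_n=\widetilde S_n-\bS(\theta_n)$. Its value of $\dd$ is denoted by $\dd_n$.

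\begin{lemma}\label{lem:step}
Assume H1--5. The following hold uniformly in $\theta$ and $e$.
\begin{enumerate}[(i)]
\item $\dist(\theta,\cL)\to0$ as $\dd\to0$, and $|\Delta|^2\le C\dd$.
\item $\ell(\theta')-\ell(\theta)\ge\dd/2-C|e|^2$.
\item Let $z\in\cL$ and $f=\ell(z)-\ell$. There are $\eta>0$, a continuous function $G_z$ satisfying Theorem~\ref{th:euler}(c), and bounded functions $b_z$ and $\kappa_z\ge1$ such that, if $|f(\theta)|\le\eta$,
\begin{equation}\label{eq:key}
G_z(\theta')-G_z(\theta)=-\kappa_z(\theta)f(\theta)+\ps{b_z(\theta)}{e}+O(\dd).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $\bS$ is Lipschitz (Lemma~\ref{lem:lip}). Suppose that $\dd\to0$ and $\theta\to z$ along a sequence. Then $z$ and every cluster point of $\theta'$ maximize $Q_{\bS(z)}$. By uniqueness, $z\in\cL$ and $\Delta\to0$. This also shows that $\cL$ is compact. Hence, for small $\dd$, the function $Q_s$ is uniformly strongly concave on $[\theta,\theta']$, and $Q_s(\theta')-Q_s(\theta)\ge c|\Delta|^2$. For $\dd$ bounded below, the bound on $\Delta$ is trivial.

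(ii) Apply Jensen's inequality to the likelihood ratio of $T$ observations and let $T\to\infty$, using \eqref{eq:forget} and the ergodic theorem. This gives
\begin{equation}\label{eq:minor}
\ell(\zeta)-\ell(\theta)\ge Q_{\bS(\theta)}(\zeta)-Q_{\bS(\theta)}(\theta),\qquad\zeta\in\Theta .
\end{equation}
For $\zeta=\theta'$, the right side is at least $\dd-|e|^2-C|e||\Delta|$. Now use (i).

(iii) Choose $A$ as in Theorem~\ref{th:euler} and equal to $\mathcal I^{-1}$ near $\cL$ in $\Theta$. Let $G_z$ be given by that theorem. Put $v=A\nabla G_z$ and $b_z=(D\psi)v$. We may assume that $\dd$ is small, since every term of \eqref{eq:key} is $O(1+|e|)$.

By \eqref{eq:minor}, $\nabla\ell(\theta)=\nabla Q_{\bS(\theta)}(\theta)$ in the interior of $\Theta$, and hence on $\Theta$ by continuity. Taylor's formula gives
\[
\nabla Q_s(\theta')=\nabla\ell(\theta)+D\psi(\theta)^{\top}e-\mathcal I(\theta)\Delta+O(\dd).
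\]
Take the scalar product with $v(\theta)$. Since $\ps{v(\theta)}{\mathcal I(\theta)\Delta}=G_z(\theta')-G_z(\theta)+O(\dd)$, it remains to show that the left side becomes $O(\dd)$.

By optimality, $\nabla Q_s(\theta')=\sum_ac_an_a$, where $c_a\ge0$ and the $n_a$ are outer normals of facets containing $\theta'$. The Lipschitz function $\ps{v}{n_a}$ vanishes on facet $a$. Because $\Theta$ is a polytope, the distance from $\theta$ to this facet is at most $C\ps{n_a}{\Delta}$. Concavity on $[\theta,\theta']$ therefore yields
\[
|\ps{v(\theta)}{\nabla Q_s(\theta')}|\le C\ps{\nabla Q_s(\theta')}{\Delta}\le C\dd .\qedhere
\]
\end{proof}

We also use the following bound, proved in Lemma~\ref{lem:noise}:
\begin{equation}\label{eq:noise}
\E|e_n|^2+\E\big|\E[e_n|\cF_n]\big|\le C\epsilon_n .
\end{equation}

\subsection{Proof of Theorem~\ref{th:rate}}
Apply \eqref{eq:key} with $\theta\in\cL$ and $e=0$, so that $\dd=0$. It shows that $|f(\theta)|\le\eta$ forces $f(\theta)=0$. Every point of the compact set $\ell(\cL)$ is thus isolated, and this set is finite.

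Take $z\in\cL$ with $\ell(z)=w$. The sets $\cL\cap\cU$ and $\cL\setminus\cU$ are compact and disjoint. Let $\varphi$ be continuous, equal to $1$ near the first and to $0$ near the second. Then
\begin{equation}\label{eq:cut}
|f(\theta)|\mathbf 1_\cU(\theta)\le(\varphi G_z)(\theta)-(\varphi G_z)(\theta')+\ps{(\varphi b_z)(\theta)}{e}+C\dd .
\end{equation}
Indeed, this is trivial for $\dd$ bounded below. For small $\dd$, Lemma~\ref{lem:step}(i) leaves two cases. If $\theta,\theta'$ are near $\cL\cap\cU$, then $0\le f(\theta)\le\eta$ and \eqref{eq:key} applies. If they are near $\cL\setminus\cU$, every term but the last vanishes.

By Lemma~\ref{lem:step}(ii) and the boundedness of $\ell$, we have $\sum_{k<n}\dd_k\le C(1+\sum_{k<n}|e_k|^2)$. Sum \eqref{eq:cut} along the iterates and take expectations. The first two terms on the right telescope, and \eqref{eq:noise} bounds the others. \qed

\subsection{Proof of Theorem~\ref{th:conv}}
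By \eqref{eq:noise}, $\sum|e_n|^2<\infty$ a.s. Lemma~\ref{lem:step}(ii) then shows that $\ell(\theta_n)$ converges and that $\sum\dd_n<\infty$. Lemma~\ref{lem:step}(i) gives (i) and $\theta_{n+1}-\theta_n\to0$. In particular, the set of cluster points is connected.

For $w\in\ell(\cL)$ and an integer $k\ge1$, let $\cL_{w,k}$ be the set of $z\in\cL$ with $\ell(z)=w$ and
\[
|\theta-z|^2\le G_z(\theta)\le k|\theta-z|^2\qquad\text{for }\theta\in\Theta,\ |\theta-z|\le1/k .
\]
These countably many sets cover $\cL$. Let $\mathcal D\subset\cL$ be countable and contain a dense subset of each. For fixed $z$, the series $\sum\ps{b_z(\theta_n)}{e_n}$ converges a.s.: by \eqref{eq:noise}, it is an $L^2$-bounded martingale plus an absolutely convergent series. Hence, a.s., for every $z\in\mathcal D$ with $\ell(z)=\ell_\infty$ and all large $n$,
\begin{equation}\label{eq:RS}
G_z(\theta_{n+1})-G_z(\theta_n)=-\kappa_z(\theta_n)\,(\ell_\infty-\ell(\theta_n))+\zeta_{z,n},
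\end{equation}
where $\sum_n\zeta_{z,n}$ converges. Fix such a path and a cluster point $z_\star\in\cL_{w,k}$, so that $w=\ell_\infty$.

(iii) Suppose that $\sum(\ell(\theta_n)-\ell_\infty)_+<\infty$. As $G_z$ is bounded, \eqref{eq:RS} shows that $\sum|\ell_\infty-\ell(\theta_n)|<\infty$ and that $G_z(\theta_n)$ converges. Let $z'$ be a cluster point within $1/(2k)$ of $z_\star$. For $z\in\mathcal D\cap\cL_{w,k}$ close to $z_\star$,
\[
|z'-z|^2\le G_z(z')=G_z(z_\star)\le k|z_\star-z|^2 .
\]
Letting $z\to z_\star$ gives $z'=z_\star$. By connectedness, $\theta_n\to z_\star$. The last assertion of (iii) follows from $\ell(\theta_n)-\ell_\infty\le C\sum_{j\ge n}|e_j|^2$.

(ii) Let $z_\star$ be a local maximizer. Choose $r\le1/(2k)$ such that $\ell\le\ell_\infty$ within $2r$ of $z_\star$. Choose $z\in\mathcal D\cap\cL_{w,k}$ with $k|z-z_\star|^2<r^2/4$. There are arbitrarily large $n_0$ with $|\theta_{n_0}-z|<r$ and $G_z(\theta_{n_0})<r^2/4$. Take one beyond which \eqref{eq:RS} holds, all steps are shorter than $r$, and all sums $\sum_{j=n_0}^n\zeta_{z,j}$ are below $r^2/2$. By induction, $G_z(\theta_n)<r^2$ and $|\theta_n-z|<r$ for all $n\ge n_0$. Thus $\ell(\theta_n)\le\ell_\infty$ eventually, and (iii) applies.

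(iv) We may decrease $r$. Fix a neighborhood of $z$ in which $0\le f\le\eta$, Theorem~\ref{th:euler}(c) holds, and $f$ vanishes on $\cL$. If $r$ and $\sup_j|e_j|$ are small, then $|\theta_n-z|\le r$ forces $\theta_{n+1}$ into this neighborhood. In that case
\[
\sum_{j\le n}\dd_j\le2f(\theta_0)+C\sum_j|e_j|^2 .
\]
The right side tends to zero in probability in the stated limit. So do $G_z(\theta_0)$ and, by Doob's inequality, $\sup_n|\sum_{j\le n}\ps{b_z(\theta_j)}{e_j}|$. Induction with \eqref{eq:key} shows that, with probability tending to one, all iterates stay within $r$ of $z$. Their cluster points are then local maximizers, and (ii) applies. \qed

\section{General results on analytic functions}\label{sec:geo}
This section proves Theorem~\ref{th:euler}. We look for a gradient field that is tangent to the graph of $f$ and to the horizontal hyperplane, and that pushes them apart. We first build one with logarithmically large derivative, up to a Lipschitz error (Section~\ref{sec:pot}). We then divide by the logarithms (Section~\ref{sec:norm}) and remove the errors with Lemma~\ref{lem:corr}.

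Gradients tangent to a stratification were studied by Drusvyatskiy and Larsson \cite{DL}. Lipschitz stratifications have been applied to subgradient methods by Lai and Song \cite{LS} and by Chzhen and Schechtman \cite{CS}.

\subsection{Lipschitz stratifications}
Put $N=d_\theta+1$, identify $z$ with $(z,0)$, and replace $A$ by $\operatorname{diag}(A,1)$ on $\R^N$. Let
\[
E=(\Theta\times\{0\})\cup\{(\theta,f(\theta)):\theta\in\Theta\}.
\]
We work in a ball around $E$. After a dilation, all distances that occur are below $1/3$. The closed unit ball is denoted by $\U$. We use five published results.

\begin{enumerate}[(T1)]
\item \emph{Lipschitz stratification} (\cite{M}, \cite[Proposition 1.5]{P88}, \cite{P94}). There are compact subanalytic sets $\emptyset=E^{-1}\subset E^0\subset\dots\subset E^{N-1}=E$ with the following properties. Each $E^j\setminus E^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, with tangent spaces $\T_y$. The sets $\{z\}$, $\Theta\times\{0\}$ and the graph are unions of components of these manifolds. Call a vector field $w$ \emph{tangent} if $w(y)\in\T_y$ at each point of $E$ in its domain. If $E^{j-1}\subset F\subset E^j$, every $L$-Lipschitz tangent field on $F$ extends to a $CL$-Lipschitz tangent field on $\R^N$.
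\item \emph{Quasi-convex pieces} \cite{K}. A bounded subanalytic set is a finite union of sets in each of which any two points $y,y'$ are joined by a curve of length at most $C|y-y'|$.
\item \emph{Uniformization and normal crossings} \cite[Theorem 0.1, Section 4]{BM}. Given a compact subanalytic set and finitely many polynomials, the set is the image of a compact analytic manifold under an analytic map such that each polynomial pulls back, in common local coordinates, to zero or to a monomial times a unit.
\item \emph{Lipschitz selection} \cite{FS}. Attach a nonempty compact convex subset of $\R^N$ to each point of a metric space. If every set of at most $2^N$ points has an $L$-Lipschitz selection, the whole space has a $C_NL$-Lipschitz selection.
\item \emph{Whitney's constructions} \cite[Chapter VI]{S}. We use Whitney cubes, their partitions of unity, regularized distances, and this case of the extension theorem. Let $\nu$ be a bounded $L$-Lipschitz field on a bounded set, with $|\ps{\nu(y)}{y'-y}|\le L|y-y'|^2$. Then some function with $C(L+\sup|\nu|)$-Lipschitz gradient has value $0$ and gradient $\nu$ on that set.
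\end{enumerate}

Taking $F=E^{j-1}\cup\{y\}$ in (T1) shows that, for $y\in E^j\setminus E^{j-1}$,
\begin{equation}\label{eq:ext}
\text{each }b\in\T_y\text{ extends to a tangent field with }\Lip\le\frac{C|b|}{\dist(y,E^{j-1})}.
\end{equation}
Let $\Pi_y$ be the projection onto $\T_y$ that is orthogonal for the form $A(y)^{-1}$, and let $\Pi_y^\perp=I-\Pi_y$. Multiplying $f$ by a small constant at the outset does not affect the theorem and makes all the $\T_y$ nearly horizontal. So we may assume that the vertical unit vector $\mathbf e$ satisfies
\begin{equation}\label{eq:horiz}
|\Pi_y\mathbf e|\le1/4\quad(y\in E),\qquad\text{and that }|\nabla f|\le1\text{ on }\Theta .
\end{equation}

Split each $E^j\setminus E^{j-1}$ by (T2), and list the pieces as $Z_1=\{z\},Z_2,\dots,Z_m$ in order of increasing $j$. Let $F_i$ be the closure of $Z_1\cup\dots\cup Z_i$. Then (T1) applies to each $F_i$, and $F_m=E$. Put $\delta_0=1$ and $\delta_i=\dist(\cdot,F_i)$, and let $y_i(x)$ be a point of $F_i$ nearest to $x$.

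\begin{lemma}\label{lem:flat}
For $y,y'\in F_i$ with $\delta_{i-1}(y)>0$,
\[
|\Pi_y-\Pi_{y'}|\le C\frac{|y-y'|}{\delta_{i-1}(y)},\qquad|\Pi_y^\perp(y'-y)|\le C\frac{|y-y'|^2}{\delta_{i-1}(y)} .
\]
\end{lemma}
\begin{proof}
Both bounds are trivial unless $|y-y'|<\delta_{i-1}(y)$. In that case the two points lie in the closure of $Z_i$ and in the same manifold $E^j\setminus E^{j-1}$. For any $y'$ in this manifold, the first bound follows from \eqref{eq:ext} and the Lipschitz continuity of $A$. For the second, assume by continuity that $y,y'\in Z_i$. Join them by a curve $\gamma$ as in (T2) and integrate $\Pi_y^\perp\dot\gamma=(\Pi_\gamma-\Pi_y)\dot\gamma$.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $w$ be an $L$-Lipschitz field vanishing on a set $\Omega\ni z$. There is a function $\pi$ such that $A\nabla\pi-w$ is tangent, $\Lip\nabla\pi\le CL$, and both $\pi$ and $\nabla\pi$ vanish on $\Omega$. The constant does not depend on $w$ or $\Omega$.
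\end{lemma}
\begin{proof}
Take $L=1$. Start from $\pi=0$, which gives tangency on $F_1$. Suppose that $\pi$ has all the required properties, except that $\omega=A\nabla\pi-w$ is only known to be tangent on $F_{i-1}$. Let $\tilde\omega$ be a tangent extension of $\omega|_{F_{i-1}}$ given by (T1), so that $|\omega-\tilde\omega|\le C\delta_{i-1}$. On $F_i$, define
\[
\nu(y)=-A(y)^{-1}\Pi_y^\perp\omega(y)=-A(y)^{-1}\Pi_y^\perp(\omega-\tilde\omega)(y).
\]
Then $|\nu|\le C\min(\delta_{i-1},\dist(\cdot,\Omega))$, and $\nu(y)$ is orthogonal to $\T_y$. By Lemma~\ref{lem:flat}, $\nu$ is $C$-Lipschitz on $F_i$ and
\[
|\ps{\nu(y)}{y'-y}|=|\ps{\nu(y)}{\Pi_y^\perp(y'-y)}|\le C|y-y'|^2 .
\]
Both properties persist when $\nu$ is extended by zero to $\Omega$. Add to $\pi$ the function given by (T5) on $F_i\cup\Omega$. The new $\omega$ is tangent on $F_i$. The process ends at $i=m$.
\end{proof}

\subsection{A logarithmic potential}\label{sec:pot}
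Put $\lambda_0=1$. Using regularized distances, choose functions $\lambda_i\ge1$, smooth off $F_i$, with
\[
\lambda_i=\log(1/\delta_i)+O(1),\qquad|\nabla^k\lambda_i|\le C\delta_i^{-k}\quad(k=1,2).
\]
Write $l_i=\log(\delta_{i-1}/\delta_i)\ge0$. We use repeatedly that $l_i\delta_i/\delta_{i-1}\le1$.

For $y\in E$, let $q_y(x)=\frac12\ps{A(y)^{-1}\Pi_y^\perp(x-y)}{x-y}$. Let $\{\varphi_J\}$ be a Whitney partition of unity for the complement of $F_i$, and let $y_J\in F_i$ be nearest to the cube $J$. Define
\[
H_i=(\lambda_i-\lambda_{i-1})\sum_J\varphi_Jq_{y_J}\ \text{ off }F_i,\qquad H_i=0\ \text{ on }F_i .
\]
Set $W_i=A\nabla H_i$ and $W=\sum_{i=1}^mW_i$.

Fix $x\notin F_i$ and $y=y_i(x)$. The cubes that contribute at $x$ satisfy $|y_J-y|\le C\delta_i$. By Lemma~\ref{lem:flat}, the $k$-th derivatives of $q_{y_J}-q_y$ at $x$ are $O(\delta_i^{3-k}/\delta_{i-1})$ for $k\le2$. The same then holds for $\sum_J\varphi_Jq_{y_J}-q_y$. It follows that $|\nabla^kH_i|\le C(1+l_i)\delta_i^{2-k}$ and
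\begin{equation}\label{eq:W}
W_i(x)=l_i\,\Pi_y^\perp(x-y)+O(\delta_i),\qquad DW_i(x)=l_i\,\Pi_y^\perp+O(1).
\end{equation}
Derivatives of locally Lipschitz maps are understood almost everywhere. In particular, $H_i$ is $C^1$ and $W_i=0$ on $F_i$.

For $x\in E$, let $B_x$ be the set of values at $x$ of the $1$-Lipschitz tangent fields on $\R^N$. It is a symmetric convex subset of $\T_x$, and
\begin{equation}\label{eq:B}
B_{x'}\subset B_x+|x-x'|\,\U .
\end{equation}

\begin{lemma}\label{lem:incr}
Let $x,x'\in E$ and $r=|x-x'|>0$. Then $|W(x')-W(x)|\le Cr\log(1/r)$, and
\[
W(x')-W(x)-(x'-x)\log(1/r)\in C(B_x+r\U).
\]
\end{lemma}
\begin{proof}
Evaluate the $\delta_i$ at $x$. Put $y=y_i(x)$ and $\hat l_i=\log[(\delta_{i-1}\vee r)/(\delta_i\vee r)]$. Since $\delta_m=0$, we have $\sum_i\hat l_i=\log(1/r)$. We claim that
\begin{equation}\label{eq:incr}
W_i(x')-W_i(x)=\hat l_i\,\Pi_y^\perp(x'-x)+O(r).
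\end{equation}
If $\delta_i\ge2r$, then \eqref{eq:W} and Lemma~\ref{lem:flat} give $DW_i=\hat l_i\Pi_y^\perp+O(1)$ within $r$ of $x$, and we integrate.

If $\delta_i<2r$, put $y'=y_i(x')$. Use the first formula of \eqref{eq:W} at both points, with $\delta|\log(r/\delta)|\le Cr$ for $\delta\le3r$. The left side of \eqref{eq:incr} becomes
\[
\hat l_i\,\big[\Pi_{y'}^\perp(x'-y')-\Pi_y^\perp(x-y)\big]+O(r).
\]
When $\delta_{i-1}\le10r$, all terms are $O(r)$. Otherwise Lemma~\ref{lem:flat} shows that the bracket is $\Pi_y^\perp(x'-x)+O(r^2/\delta_{i-1})$. This proves \eqref{eq:incr} and the first assertion.

It remains to show that $\hat l_i\Pi_y(x'-x)\in C(B_x+r\U)$. This is clear if $\hat l_i\le1$. Otherwise $\delta_{i-1}(y)\ge\delta_{i-1}/2$. By \eqref{eq:ext}, the vector is then the value at $y$ of a tangent field with Lipschitz constant $C\hat l_ir/\delta_{i-1}\le C$. The values of this field at $x$ and $y$ differ by at most $C\hat l_ir\delta_i/\delta_{i-1}\le Cr$.
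\end{proof}

\begin{proposition}\label{prop:V}
There is a Lipschitz field $u$ such that $V=W+u$ is tangent.
\end{proposition}
\begin{proof}
Consider distinct points $x_0=z,x_1,\dots,x_k$ of $E$, with $k\le2^N$. We first find $V_a\in\T_{x_a}$ such that
\begin{equation}\label{eq:conformal}
V_a-V_b=(x_a-x_b)\log\frac1{|x_a-x_b|}+O(|x_a-x_b|),
\end{equation}
with a constant independent of the points.

Let $x_a\in E^{j_a}\setminus E^{j_a-1}$; there are finitely many possibilities for the $j_a$. Apply (T3) to $\prod_aE^{j_a}$ and to the coordinates $P$ of all the differences $x_a-x_b$. Cover the manifold by finitely many relatively compact charts, and lift the tuple to a point $(t_\alpha)$ of one of them. Let $(V_a)$ be the image of the tangent vector
\[
\sum_\alpha t_\alpha\log(1/|t_\alpha|)\,\partial/\partial t_\alpha,
\]
whose coefficients are set to zero when $t_\alpha=0$. Each $V_a$ is the velocity at $x_a$ of a curve in $E^{j_a}$, so it lies in $\T_{x_a}$. Since $P$ is zero or a monomial times a unit, its derivative along this vector is $P\log(1/|P|)+O(|P|)$, and is zero if $P=0$. As $|P|\log(r/|P|)\le r$ for $|P|\le r$, this gives \eqref{eq:conformal}.

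By Lemma~\ref{lem:incr}, the vectors $R_a=V_a-W(x_a)$ satisfy $R_0=0$ and
\[
R_a-R_b\in C(B_{x_a}+|x_a-x_b|\U).
\]
We claim that there are vectors $u_a$ with
\[
u_0=0,\qquad R_a-u_a\in CB_{x_a},\qquad|u_a-u_b|\le C|x_a-x_b| .
\]
Argue by induction on $k$. Take a closest pair $x_a,x_b$ with $a\ne0$, and apply the claim without $x_a$. By \eqref{eq:B}, $R_a-u_b\in C(B_{x_a}+|x_a-x_b|\U)$. So we can choose $u_a$ within $C|x_a-x_b|$ of $u_b$. The remaining Lipschitz bounds hold because the pair was closest.

Now $W(x_a)+u_a\in\T_{x_a}$ and $|u_a|\le C$. Apply (T4) to the sets $(\T_x-W(x))\cap C\U$, $x\in E$, and extend the selection to a Lipschitz field on $\R^N$.
\end{proof}

We need a similar statement for each tail $W_{\ge i}=\sum_{k\ge i}W_k$, with a correction that vanishes on $F_i$.

\begin{lemma}\label{lem:tail}
For each $i$, there is a locally Lipschitz field $u_i$ on $\{\delta_{i-1}>0\}$ such that $W_{\ge i}+u_i$ is tangent, $|u_i|\le C\lambda_{i-1}\delta_i$ and $|Du_i|\le C\lambda_{i-1}$.
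\end{lemma}
\begin{proof}
For $i=1$, take the field $u$, which vanishes at $z$. For $i\ge2$, we first show that
\begin{equation}\label{eq:VB}
V(y)\in C\log(1/t)\,(B_y+t\U)\qquad(y\in E,\ 0<t\le1/3).
\end{equation}
This holds on $E^0$, where $V=0$. Let $y\in E^j\setminus E^{j-1}$, and let $y'\in E^{j-1}$ be a nearest point, at distance $r$. By induction there is a tangent field $w$ with $\Lip w\le C\log(1/t)$ and $|V(y')-w(y')|\le Ct\log(1/t)$. Lemma~\ref{lem:incr} gives $|V(y)-w(y)|\le C(r\vee t)\log(1/t)$. This suffices if $r\le t$. If $r>t$, apply \eqref{eq:ext} to $V(y)-w(y)\in\T_y$. This proves \eqref{eq:VB}.

The field $u^0=V-W_{\ge i}$ equals $V$ on $F_i$, and $|Du^0|\le C\lambda_{i-1}$ by \eqref{eq:W}. Take a Whitney partition $\{\varphi_J\}$ for the complement of $F_{i-1}$. Let $\tilde\varphi_J$ be slightly wider cutoffs, equal to $1$ on the support of $\varphi_J$.

Fix $J$. Let $t$ be the distance from its center to a nearest point $y\in F_{i-1}$, and let $L=\log(1/t)$. Integrating the bound on $Du^0$ from $y$ gives $|u^0-V(y)|\le CLt$ on the support of $\tilde\varphi_J$. By \eqref{eq:VB}, some $CL$-Lipschitz tangent field $w_J$ is within $CLt$ of $u^0$ there. Thus $\tilde\varphi_J(u^0-w_J)$ is $CL$-Lipschitz, and it is tangent on $F_i$. Let $w_J'$ be the tangent extension, given by (T1), of its restriction to $F_i$.

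The field $u^J=\tilde\varphi_J(u^0-w_J)-w'_J$ is $CL$-Lipschitz and vanishes on $F_i$. On the support of $\varphi_J$, it differs from $u^0$ by a tangent field. Hence $u_i=\sum_J\varphi_Ju^J$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{th:euler}}\label{sec:norm}
Let $K$ be large. The constants $C$ and $O(\cdot)$ below do not depend on $K$.

\emph{Weights.} Fix a smooth function $h$, equal to $1$ on $[0,1/2]$ and to $t$ on $[2,\infty)$, with $1\vee t\le h(t)\le2(1\vee t)$. Put $\Lambda_0=1$ and, off $F_i$,
\[
\Lambda_i=\Lambda_{i-1}\,h\Big(\frac{\lambda_i}{K^i\Lambda_{i-1}}\Big),\qquad\cO_i=\{x\notin F_i:\lambda_i>K^i\Lambda_{i-1}/2\}.
\]
Then $\Lambda_i\ge\Lambda_{i-1}\ge1$ and
\begin{equation}\label{eq:Lam}
\lambda_i\le K^i\Lambda_i,\qquad\Lambda_i=\Lambda_{i-1}\ \text{off }\cO_i,\qquad\lambda_i\ge K^i\Lambda_i/4\ \text{on }\cO_i .
\end{equation}
The map $(a,b)\mapsto ah(b/a)$ has bounded first and second derivatives for $a\ge1$. By induction, for $k=1,2$,
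\[
|\nabla^k(1/\Lambda_i)|\le C\Lambda_i^{-1}\delta_i^{-k}(K^{-i}+\delta_i/\delta_{i-1}).
\]
Since $l_i\le C\lambda_i$, this implies
\begin{equation}\label{eq:dLam}
(1+l_i)\,|\nabla^k(1/\Lambda_i)|\le C\delta_i^{-k}.
\end{equation}

\emph{Construction.} Let $\mu_1=1/\Lambda_1$, and $\mu_i=1/\Lambda_i-1/\Lambda_{i-1}$ for $i\ge2$. In the sums below, the term of index $i$ is extended by zero to $F_i$; these extensions are continuous. By Lemma~\ref{lem:tail}, the field
\begin{equation}\label{eq:abel}
\sum_i\mu_i(W_{\ge i}+u_i)=\sum_i\frac{W_i}{\Lambda_i}+\sum_iw_i,\qquad w_i=\mu_iu_i,
\end{equation}
is tangent. We have $|\mu_i|+\delta_i|\nabla\mu_i|\le C/\Lambda_{i-1}$, so \eqref{eq:Lam} gives $\Lip w_i\le CK^{i-1}$. For $i\ge2$, the field $w_i$ vanishes off $\cO_i$. Moreover,
\[
A\nabla\sum_i\frac{H_i}{\Lambda_i}=\sum_i\frac{W_i}{\Lambda_i}+w_0,\qquad w_0=\sum_iH_i\,A\nabla(1/\Lambda_i),
\]
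and $\Lip w_0\le C$ by \eqref{eq:dLam}.

Apply Lemma~\ref{lem:corr} to $w_1-w_0$ with $\Omega=\{z\}$, obtaining $\pi_1$. For $i\ge2$, apply it to $w_i$ with $\Omega$ the complement of $\cO_i$, obtaining $\pi_i$. Set
\[
\Gamma=\sum_i\Big(\frac{H_i}{\Lambda_i}+\pi_i\Big),\qquad v=A\nabla\Gamma,\qquad G=\Gamma(\cdot,0).
\]
Comparison with \eqref{eq:abel} shows that $v$ is tangent. The derivative of a Lipschitz map vanishes almost everywhere on its zero set. So \eqref{eq:W} and \eqref{eq:dLam} give
\begin{equation}\label{eq:Dv}
Dv(x)=\sum_i\frac{l_i}{\Lambda_i}\,\Pi^\perp_{y_i(x)}+O\Big(1+\sum_{i\ge2}K^{i-1}\mathbf 1_{\cO_i}(x)\Big).
\end{equation}
Each $W_i/\Lambda_i$ has derivative $O(K^i)$ off $F_i$ and vanishes on $F_i$. Hence $v$ is Lipschitz and $G$ is $C^{1,1}$.

\emph{Proof of (a).} At a point of $\Theta\times\{0\}$, the vector $v$ is tangent to a manifold contained in that set. It is therefore horizontal, equal to $(A\nabla G,0)$, and tangent to each facet through the point.

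\emph{Proof of (b).} Let $x\notin E$ be so close to $E$ that $\lambda_m>K^m$. By \eqref{eq:Lam}, $x$ belongs to some $\cO_j$. For the largest such $j$,
\[
\frac{l_j}{\Lambda_j}\ge\frac{\lambda_j-\lambda_{j-1}-C}{\Lambda_j}\ge\frac{K^j}4-CK^{j-1}.
\]
Let $\mathbf n$ satisfy $\ps{\mathbf n}{\mathbf e}=1$ and $|\mathbf n|\le2$. By \eqref{eq:horiz}, $\ps{\mathbf n}{\Pi_y^\perp\mathbf e}\ge1/2$ for every $y\in E$. All terms of the first sum in \eqref{eq:Dv} thus contribute nonnegatively, and for large $K$,
\[
\ps{\mathbf n}{Dv\,\mathbf e}\ge K^j/8-CK^{j-1}\ge1 .
\]
This holds almost everywhere in a neighborhood of $E$. Since $v$ is Lipschitz, its integrated form holds on every vertical segment in that neighborhood.

Now take $\theta\in\Theta$ with $|f(\theta)|$ small, and $\mathbf n=(-\nabla f(\theta),1)$. Tangency to the graph gives $\ps{\mathbf n}{v(\theta,f(\theta))}=0$. Therefore
\[
\ps{A\nabla G}{\nabla f}(\theta)=\ps{\mathbf n}{v(\theta,f(\theta))-v(\theta,0)}=\kappa(\theta)f(\theta),
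\]
with $1\le\kappa\le2\Lip v$.

\emph{Proof of (c).} As $x\to z$, we have $H_1/\Lambda_1=(K+o(1))q_z$, and $q_z$ is positive definite because $\T_z=\{0\}$. The terms $\pi_1$ and $H_i/\Lambda_i$, $i\ge2$, are $O(\delta_1^2)$. For $i\ge2$, $|\pi_i|\le CK^{i-1}\delta_i^2\mathbf 1_{\cO_i}$. On $\cO_i$ we have $\lambda_i>K\lambda_1/2$, so $\pi_i=o(\delta_1^2)$ for fixed $K>2$. Thus, for large $K$, $G$ is comparable to $|\theta-z|^2$ near $z$. Undoing the dilation and multiplying $G$ by a large constant gives the stated normalization. \qed

\section{General results on HMM}\label{sec:hmm}
\subsection{Regularity of the limiting quantities}
Analyticity of entropy rates and limiting likelihoods is known in related settings \cite{HM,T10}. We include a short proof for the present one.

\begin{proposition}\label{prop:analytic}
Assume H1--4 with $S$ bounded, and let $\Theta,\phi,\psi$ be as in H5(a). Then $\ell$ extends analytically near $\Theta$.
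\end{proposition}
\begin{proof}
Fix $\theta$ and a path on which the normalized log-likelihood converges at a dense set of parameters. For $\zeta\in\mathbb C^d$, let $Z_T(\zeta)$ be the conditional mean under $\theta$, given $Y_{1:T}$, of $\exp\sum_{t\le T}\ps{\zeta}{S(X_{t-1},X_t,Y_t)}$. Let $P_t$ be the conditional transition kernels, and fix a state $x_0$. Starting from $h_T=1$, define
\[
c_t\,h_{t-1}(x)=\int P_t(x,\mathrm dx')\,\mathrm e^{\ps{\zeta}{S(x,x',Y_t)}}h_t(x'),\qquad h_{t-1}(x_0)=1 .
\]
Suppose that the range of $h_t$ has diameter at most $\delta=(1-\rho)/2$. Then $|c_t-1|\le\delta+C|\zeta|$, and the range of $h_{t-1}$ has diameter at most $(\rho\delta+C|\zeta|)/(1-\delta-C|\zeta|)$. For small $|\zeta|$, this is again at most $\delta$.

Since $Z_T$ is $\prod_tc_t$ times an average of $h_0$, the functions $T^{-1}\log Z_T$ are holomorphic and uniformly bounded on a fixed ball. Let $\Psi$ be a subsequential limit. By H1 and continuity,
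\[
\ell(\theta')-\ell(\theta)=\phi(\theta')-\phi(\theta)+\Psi(\psi(\theta')-\psi(\theta))
\]
for $\theta'\in\Theta$ near $\theta$. These local extensions glue near $\Theta$, which is convex with nonempty interior.
\end{proof}

\begin{lemma}\label{lem:lip}
Under H1--4 and H5(a), $\bS$ is Lipschitz.
\end{lemma}
\begin{proof}
By H1, the derivative of $\theta\mapsto T^{-1}\sum_{t\le T}\Phi^{\chi,0}_{\theta,t,T}$ is $T^{-1}$ times the conditional covariance matrix of $\sum_tS(X_{t-1},X_t,Y_t)$, multiplied by $D\psi$. By the Dobrushin bound, its norm is at most $CT^{-1}\sum_{s,t}\rho^{|s-t|}M_sM_t$. The expectation of this bound is $O(1)$. Integrate along a segment of $\Theta$, take expectations, and let $T\to\infty$ using \eqref{eq:forget}.
\end{proof}

\subsection{The error on one block}
\begin{lemma}\label{lem:noise}
Under H1--4, \eqref{eq:noise} holds, with a constant that depends only on the model and the law of the observations.
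\end{lemma}
\begin{proof}
The Monte Carlo error is accounted for in $\epsilon_n$. Put $\tau=\tau_{n+1}$ and $\xi_t=\mathsf S_{T_n+t}(\theta_n)-\bS(\theta_n)$. By \eqref{eq:forget}, $S_n-\bS(\theta_n)$ differs from $\tau^{-1}\sum_{t=1}^\tau\xi_t$ by $O(1/\tau)$ in $L^2$.

For $u=T_n+t$ and a fixed $\chi$, center $\Phi^{\chi,u-j-1}_{\theta,u,u+j}$ for each deterministic $\theta$, and then substitute $\theta=\theta_n$. Call the result $\xi_t^j$. It is a function of $\theta_n$ and $Y_{u-j:u+j}$. It is bounded by $M_u+\E M_0$, and $\|\xi_t-\xi_t^j\|_2\le C\rho^j$.

Let $2j\le t$, and let $Z$ be a function of the simulation variables and of the observations up to time $u-2j$. The mean of $\ps{Z}{\xi_t^j}$ would vanish if $Y_{u-j:u+j}$ were independent of $(Z,\theta_n)$. Apply H\"older's inequality to the variation measure of the difference between the joint and product laws. This gives
\[
|\E\ps{Z}{\xi_t^j}|\le C\|Z\|_2\,\beta(j)^{1/2-1/p}.
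\]
With $j=\lfloor t/2\rfloor$, we get $\|\E[\xi_t|\cF_n]\|_2\le C\varrho^t$ for some $\varrho<1$. With $j=\lfloor(t-s)/3\rfloor$ and $Z=\xi_s^j$, we get $|\E\ps{\xi_s}{\xi_t}|\le C\varrho^{t-s}$ for $s\le t$, after increasing $\varrho<1$. Summing these bounds proves the lemma.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Finite state-space HMM}
Let the states and the symbols be finite in number, and let every symbol have positive probability. Let $\Theta$ consist of all transition and emission matrices with entries at least a small $\sigma_->0$, in affine coordinates. Then $S$ is a vector of indicators and $\psi$ lists the logarithms of the entries. All components of $\bS(\theta)$ are positive, so $Q_{\bS(\theta)}$ is strongly concave. With Proposition~\ref{prop:analytic}, H1--5 hold for any stationary, geometrically $\beta$-mixing observations and any number of fitted states.

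If the observations follow one of these models, $\max\ell-\ell(\theta)$ is the Kullback--Leibler divergence rate. Theorem~\ref{th:rate} then bounds the accumulated divergence near the true law, however overfitted the model is.

\subsection{Optimality}
The order in Theorem~\ref{th:rate} cannot be improved. Take a single hidden state, let the model describe i.i.d.\ signs with mean $\theta\in[-1/2,1/2]$, and let the data be fair signs. Then $\cL=\{0\}$, and $\cU=\Theta$ is allowed. The iterate $\theta_k$ is the projection onto $\Theta$ of the mean $\bar Y_k$ of block $k$. Hence $\E[\ell(0)-\ell(\theta_k)]\ge\E[\theta_k^2]/2\ge c/\tau_k$.

The summability condition of Theorem~\ref{th:conv} is also exact.

\begin{proposition}\label{prop:sharp}
There is a model satisfying H1--5, in which every parameter maximizes $\ell$, such that exact BOEM a.s.\ fails to converge whenever $\sum_n1/\tau_n=\infty$.
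\end{proposition}
\begin{proof}
Take $\Theta=[-1/2,1/2]$, states $\pm1$ and symbols $-1,0,1$. Let
\[
m_\theta(x,x')=\frac{1+\theta x'}2,\qquad g_\theta(x,\pm1)=\frac14\exp\Big(\pm\frac14\operatorname{artanh}\theta\Big),
\]
and put the remaining emission mass at $0$. Let the data be i.i.d.\ fair signs. Then $\ell\equiv-\log4$. The M-step maximizes
\[
\tfrac12\log(1-\theta^2)+(\theta_n+\bar Y_{n+1}/4)\operatorname{artanh}\theta .
\]
So H1--5 hold with $\mathcal I(\theta)=1/(1-\theta^2)$, and $\theta_{n+1}$ is the projection of $\theta_n+\bar Y_{n+1}/4$ onto $\Theta$. The $\bar Y_n$ are independent, symmetric and bounded, with variances $1/\tau_n$. If these variances have infinite sum, the partial sums of the $\bar Y_n$ are a.s.\ unbounded in both directions. Hence $\theta_n$ visits both endpoints of $\Theta$ infinitely often.
\end{proof}

\end{document}
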